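# THE DETERMINISTIC COST OF VERIFYING CONSTRAINT QUALIFICATIONS FOR MONOTONE COMPLEMENTARITY PROBLEMS AND CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian and McLinden bounded the solutions of a monotone complementarity problem under a distributed constraint qualification. They suggested that it may be easier to verify than strict feasibility, to which it is equivalent. We determine how much easier it is for deterministic methods that evaluate the map exactly. Consider monotone maps in $k$ variables that are bounded by $1$ in the maximum norm, are $L$-Lipschitz from the $1$-norm to the maximum norm, and have a feasible point of margin $\delta$ and $1$-norm at most $1$. For $\delta\le10^{-3}$, $L\ge3$ and $(\delta^{-1}\log L)^{12}\le k\le L^{1/6}$, verifying the distributed qualification takes $\Theta(\delta^{-2}\log k)$ evaluations. Finding a strictly feasible point, or even a feasible one, takes $\Theta(\delta^{-2}\log k\,\log^2L)$. For convex programs with function values available, the second lower bound holds up to a factor $\log^2(\delta^{-1}\log L)$. We also obtain analogous results for small Euclidean residuals when the dimension and $L$ are large.

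AMS (MOS) Classification: 90C33, 90C25, 90C60

Key Words: Complementarity, monotonicity, convexity, constraint qualifications, oracle complexity, lower bounds

## SIGNIFICANCE AND EXPLANATION

Solutions of a monotone complementarity problem can be bounded from one point at which the map is positive, or from several points at which it is positive on average. Either kind of evidence has to be found first. For the problems and methods considered here, the second kind is found at a cost independent of the Lipschitz constant. Insisting on the first kind multiplies the cost by the square of the logarithm of that constant.

## 1. The Cost of the Two Constraint Qualifications

We are concerned with the work needed to certify a bound on the solutions of the complementarity problem

$$w=F(z)\ge0,\quad z\ge0,\quad z\cdot w=0. \tag{1.1}$$

Here $F:R^k_+\to R^k$ is continuous and monotone, that is, $(F(z)-F(z'))\cdot(z-z')\ge0$. Points $z^1,\dots,z^N\ge0$ satisfy the *distributed constraint qualification* if

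$$\hat w:=\sum_j\lambda_jF(z^j)>0\quad\text{for some probability vector }\lambda. \tag{1.2}$$

Mangasarian and McLinden [9, Theorem 1.4] proved that (1.1) is then solvable, and that every solution obeys

$$\|\bar z\|_1\le\sum_j\lambda_j\,z^j\cdot F(z^j)\Big/\min_i\hat w_i.$$

The *ordinary* qualification is the case $N=1$. They noted that the two qualifications hold for the same maps, and suggested that the distributed one may be easier to verify.

To measure the difference, let $e$ be the vector of ones and $e_i$ the $i$th unit vector. Let $\mathcal M(k,\delta,L)$ be the class of monotone maps such that

$$\|F(z)\|_\infty\le1,\qquad \|F(z)-F(z')\|_\infty\le L\|z-z'\|_1,$$

$$F(z^*)\ge\delta e\quad\text{for some }z^*\ge0\text{ with }\|z^*\|_1\le1.$$

Bounds $G$ on $F$ and $\rho$ on $z^*$ reduce to this case by scaling, with parameters $\delta/G$ and $L\rho/G$.

A *method* knows $k,\delta,L$ and evaluates $F$ at points $z^1,z^2,\dots$. Each point is an arbitrary deterministic function of the earlier values. Define:

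- $N_d$, the least $N$ for which some method ensures that its first $N$ points satisfy (1.2), for every $F$ in the class;
- $N_o$, the least $N$ for which some method ensures that $F(z^j)>0$ for some $j\le N$, for every $F$ in the class.

Logarithms are natural unless a base is shown. Our main result is the following.

**1.1 Theorem** Suppose that

$$0<\delta\le10^{-3},\qquad L\ge3,\qquad(\delta^{-1}\log L)^{12}\le k\le L^{1/6}. \tag{1.3}$$

Then, with absolute implied constants,

(a) $N_d=\Theta(\delta^{-2}\log k)$,

(b) $N_o=\Theta(\delta^{-2}\log k\,\log^2L)$.

The lower bound in (b) holds even if only $F(z^j)\ge0$ is required. Both lower bounds hold for maps that are monotone on all of $R^k$ and may be evaluated anywhere.

For fixed $\delta$ and the smallest $k$ allowed, $N_d$ has order $\log\log L$, and $N_o$ is exponentially larger. The lower bound in (b) also applies to finding the feasible points required by Theorems 1.1–1.3 of [9].

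Part (a) is to be expected from exponential potential methods [12] and from the lower bound of Klein and Young [7] for Dantzig–Wolfe type algorithms. Condition (1.2) is also close to the accuracy certificates of [10]. The contribution is part (b), in both directions.

The closest work on (b) concerns small gradients in the Euclidean norm. Recursive regularization, due to Allen-Zhu [1] and extended to minimax problems in [4], leads to a cost with the factor $\varepsilon^{-2}\log^3(L/\varepsilon)$; see Foster et al. [6]. The corresponding lower bound in [6] has one logarithm and depends on noise in the gradients. For exact evaluations of Lipschitz convex functions, Kornowski and Shamir [8] prove separate lower bounds $\Omega(\varepsilon^{-2})$ and $\Omega(\sqrt{\log(1/r)})$ for Goldstein stationarity at radius $r$. Their bounds also cover randomized methods. Theorem 3.3 shows that for bounded monotone maps and deterministic methods with exact evaluations, the correct power of the logarithm is two in the Euclidean setting as well.

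We prove the upper bounds now and the lower bounds in Section 2. The proof below combines an exponential potential with the transportation formula for enlargements of monotone maps [3].

**1.2 Theorem** (Upper bounds) Let $k\ge1$, $0<\delta\le1$, $L\ge1$ and $n=\lceil\log_2(128L/\delta^2)\rceil$. Then

$$N_d\le\lceil480\,\delta^{-2}\log(k+1)\rceil,\qquad N_o\le n\lceil480\,n\,\delta^{-2}\log(k+1)\rceil+1.$$

**Proof** Put $H=F-\delta e$. Its values lie in the box $[-1-\delta,1-\delta]^k$, which contains $0$. Call $(c,r,\Delta)$ *valid* if $c\ge0$, $r$ lies in this box, $\Delta>0$, and

$$(H(z)-r)\cdot(z-c)\ge-\Delta\quad\text{for all }z\ge0. \tag{1.4}$$

The triple $(0,0,2)$ is valid, because monotonicity gives

$$H(z)\cdot z\ge H(z^*)\cdot z+(H(z)-H(z^*))\cdot z^*\ge-2.$$

Define

$$B=\frac{4\log(k+1)}\delta,\qquad\beta=\frac\delta{20n},\qquad\theta=\frac\beta{2B},\qquad m=\lceil3/\theta\rceil,$$

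$$P(r)=B^{-1}\log\Big(1+\sum_i\exp(-Br_i)\Big).$$

The function $P$ is convex, $\nabla P\le0$, $P(0)=\delta/4$, and $P(r)\ge\max\{0,-\min_ir_i\}$. Also $v\cdot\nabla^2P(r)v\le B\|v\|_\infty^2$.

A *phase* starts from a valid triple $(c,r_0,\Delta)$, sets $h=\Delta/(4\beta)$, and computes for $t=0,\dots,m-1$

$$p_t=-\nabla P(r_t),\quad z_t=c+hp_t\ge0,\quad H_t=H(z_t),\quad r_{t+1}=(1-\theta)r_t+\theta H_t.$$

Write $P_t=P(r_t)$. The Hessian bound and convexity give, respectively,

$$P_{t+1}\le P_t-\theta\,p_t\cdot(H_t-r_t)+\theta\beta, \tag{1.5}$$

$$p_t\cdot(r_s-r_t)\ge P_t-P_s\qquad(0\le s\le m). \tag{1.6}$$

By (1.4), $p_t\cdot(H_t-r_0)\ge-4\beta$. With (1.5) and (1.6) for $s=0$ this yields

$$P_{t+1}-P_0\le(1-\theta)(P_t-P_0)+5\theta\beta.$$

Hence

$$P_m\le P_0+5\beta. \tag{1.7}$$

Let $\omega=(1-\theta)^m\le1/20$ and $\omega_t=\theta(1-\theta)^{m-1-t}$. These weights sum to $1$, and $r_m=\omega r_0+\sum\omega_tH_t$. Put $c'=\omega c+\sum\omega_tz_t$. Add $\omega$ times (1.4) to the inequalities $\omega_t(H(z)-H_t)\cdot(z-z_t)\ge0$. After rearrangement,

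$$(H(z)-r_m)\cdot(z-c')\ge-\omega\Delta-h\sum_t\omega_t\,p_t\cdot(H_t-r_m). \tag{1.8}$$

By (1.5) and (1.6) for $s=m$,

$$p_t\cdot(H_t-r_m)\le\frac{(1-\theta)(P_t-P_m)-(P_{t+1}-P_m)}\theta+\beta.$$

On multiplication by $\omega_t$ the fractions telescope, so the sum in (1.8) is at most $\omega(P_0-P_m)+\beta$. Set $\chi=5+(P_0-P_m)/\beta$, which is nonnegative by (1.7). The right side of (1.8) is at least $-\Delta(1+\omega\chi)/4$. The phase therefore ends with the valid triple

$$\big(c',\ r_m,\ \tfrac14\Delta\exp(\chi/20)\big).$$

Run $n$ phases from $(0,0,2)$. Since $P\ge0$, their numbers $\chi$ sum to at most $5n+P(0)/\beta=10n$. The final triple thus satisfies

$$\Delta\le2\cdot2^{-n}\le\frac{\delta^2}{64L},\qquad P(r)\le\frac\delta4+5n\beta=\frac\delta2.$$

Take $z=c+\sqrt{\Delta/L}\,e_i$ in (1.4). The Lipschitz condition gives

$$H_i(c)\ge r_i-2\sqrt{L\Delta}\ge-3\delta/4.$$

So $F(c)>0$, and $N_o\le nm+1$.

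For $N_d$, use the same definitions with $n=1$ and run one phase. Then $\sum\omega_tH_t=r_m\ge-\delta e/2$. The weights $\omega_t/(1-\omega)$ give $\hat w\ge(9\delta/19)e$. □

## 2. Lower Bounds for Monotone Complementarity Problems

As in the resisting oracles of Nemirovski and Yudin [11], we answer the evaluations first and construct the map afterwards. Each answer is an average of earlier answers plus a new direction. Averaging shortens vectors, and the new direction restores the lost length at a finer scale. There are $K$ scales. An answer can be short only if much of its length has passed through all of them, and this passage leaves a bias proportional to $K$.

Fix integers $T,K\ge1$ and $\gamma\in(0,1)$. Put $g^0=0$ and $\pi^0=0\in R^T$. In round $t=1,\dots,T$ a point $x^t$ is supplied. We choose a probability vector $\lambda=\lambda^t$ on $\{0,\dots,t-1\}$, then a vector $\xi^t$, and set

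$$\bar g=\sum_s\lambda_sg^s,\quad g^t=\bar g+\xi^t,\qquad\bar\pi=\sum_s\lambda_s\pi^s,\quad\pi^t=\bar\pi+e_t.$$

Thus $g^t=\sum_i\pi^t_i\xi^i$, where $0\le\pi_i^t\le1$ and $\pi_i^t=0$ for $i>t$. With $v_i=\sum_s\lambda_s(\pi_i^s-\bar\pi_i)^2$, define

$$m_{t,1}=\lambda_0,\qquad m_{t,j+1}=\sum_{i<t}m_{i,j}v_i\quad(1\le j\le K),$$

$$a_t=\Big(\sum_{j=1}^Km_{t,j}\Big)^{1/2},\qquad b_t=\sum_{j=1}^K\gamma^jm_{t,j},\qquad V=\sum_{i<t}b_iv_i.$$

These numbers do not depend on $\xi^t$, and $b_t$ is a polynomial in $\lambda$. Directly from the definitions,

$$\lambda_0\le a_t^2,\qquad\gamma^Ka_t^2\le b_t\le\gamma(\lambda_0+V). \tag{2.1}$$

Call round $i$ *live* if $a_i^2\ge1/(8T)$. Put

$$S_t=\sum_ia_i^2(\pi_i^t)^2,\qquad q_t=\sum_ia_i^2\pi_i^t,$$

and let $S_t^\circ,q_t^\circ$ be the same sums over live rounds only.

**2.1 Lemma** For any choice of the probability vectors and every $t\ge1$:

(a) $\sum_i\pi_i^t\lambda_0^i=1$, $\ a_t^2\le S_t\le1$, and $q_t\le K$;

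(b) $q_t^\circ\ge7/8$;

(c) if $q_t^\circ<K/4$, then $S_t^\circ\ge1/2$.

**Proof** Let $\Phi_j(t)=\sum_im_{i,j}\pi_i^t$ and $\Psi_j(t)=\sum_im_{i,j}(\pi_i^t)^2$. Both vanish at $t=0$, and

$$\Phi_j(t)=\sum_s\lambda_s\Phi_j(s)+m_{t,j}\qquad(j\le K+1),$$

$$\Psi_j(t)=\sum_s\lambda_s\Psi_j(s)+m_{t,j}-m_{t,j+1}\qquad(j\le K).$$

Induction gives $\Psi_j=\Phi_j-\Phi_{j+1}$, and $\Phi_1(t)=1$ for $t\ge1$. Therefore

$$1=\Phi_1(t)\ge\dots\ge\Phi_{K+1}(t)\ge0,\qquad S_t=1-\Phi_{K+1}(t),\qquad q_t=\sum_{j\le K}\Phi_j(t).$$

Since $\pi^t_t=1$, this proves (a). It also gives $q_t\ge1$ and $S_t+q_t/K\ge1$. Rounds that are not live contribute at most $1/8$ to each of $S_t$ and $q_t$, and (b) and (c) follow. □

Call a rule for choosing the $\xi^t$ *$A$-admissible* if, whatever points and probability vectors are supplied,

$$\xi^t\cdot x^s=0\quad(1\le s\le t),\qquad\|\xi^t\|_2^2\le Aa_t^4,$$

and after round $T$ it provides a point $x^*$ with $g^t\cdot x^*=-1$ for $t=1,\dots,T$. For such a rule the Cauchy–Schwarz inequality gives

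$$\|g^s-g^t\|_2^2\le TA\sum_ia_i^4(\pi_i^s-\pi_i^t)^2. \tag{2.2}$$

We shall choose $\lambda^t$ by the following standard fact, familiar from monotone extension theory [5].

**2.2 Lemma** Let $\phi$ be a continuous map from the probability simplex of $R^t$ to $R^t$, with $\lambda\cdot\phi(\lambda)\ge0$ for all $\lambda$. Then $\phi(\lambda)\ge0$ for some $\lambda$.

**Proof** By Brouwer's theorem, some $\lambda$ is the projection of $\lambda-\phi(\lambda)$ on the simplex. For this $\lambda$ we have $\phi(\lambda)\cdot(e_s-\lambda)\ge0$ for every $s$. □

The next lemma makes the answers consistent with a monotone map. It maintains a margin of monotonicity that is quartic in $\pi$. Averaging a quartic leaves a surplus, and this surplus pays for the new direction with the loss of only a constant factor per scale.

**2.3 Lemma** Let $\gamma=1/5$, and fix an $A$-admissible rule. The $\lambda^t$ can be chosen in their rounds so that there is a monotone map $g$ on the whole space with

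$$g(x^t)=g^t\quad(1\le t\le T),\qquad g(x^*)=0.$$

Its values lie in $\operatorname{conv}\{g^0,\dots,g^T\}$, and its Euclidean Lipschitz constant is at most $\Lambda=TA\,25^K$.

**Proof** Define

$$D(\pi,\pi')=\sum_ib_i(\pi_i-\pi_i')^2,\qquad D'(\pi,\pi')=\sum_ib_i^2(\pi_i-\pi_i')^2,\qquad\psi=D^2+D'. \tag{2.3}$$

Put $x^0=0$ and

$$M_{rs}=(g^r-g^s)\cdot(x^r-x^s)+\mathbf 1_{r=0}+\mathbf 1_{s=0}.$$

We maintain

$$M_{rs}\ge\psi(\pi^r,\pi^s)\quad\text{for all }r,s. \tag{2.4}$$

Suppose this holds for $r,s<t$. By the orthogonality of $\xi^t$, the new requirements are $\phi_s(\lambda)\ge0$ for $s<t$, where

$$\phi_s(\lambda)=(\bar g-g^s)\cdot(x^t-x^s)+\mathbf 1_{s=0}-\big(D(\bar\pi,\pi^s)+b_t\big)^2-D'(\bar\pi,\pi^s)-b_t^2.$$

Since $\sum_s\lambda_sD(\bar\pi,\pi^s)=V$,

$$\lambda\cdot\phi(\lambda)=\tfrac12\sum_{r,s}\lambda_r\lambda_sM_{rs}-\sum_s\lambda_s\psi(\bar\pi,\pi^s)-2b_tV-2b_t^2. \tag{2.5}$$

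If $X,X'$ are independent copies of a finitely supported Euclidean random vector with mean zero, expansion gives

$$\tfrac12E\|X-X'\|^2=E\|X\|^2,$$

$$\tfrac12E\|X-X'\|^4=E\|X\|^4+(E\|X\|^2)^2+2E(X\cdot X')^2.$$

Apply the first identity to $D'$ and the second to $D$. Using (2.4) and $M_{00}=2$, we obtain

$$\tfrac12\sum_{r,s}\lambda_r\lambda_sM_{rs}\ge\lambda_0^2+V^2+\sum_s\lambda_s\psi(\bar\pi,\pi^s).$$

Hence, by (2.5) and (2.1),

$$\lambda\cdot\phi(\lambda)\ge\Big(\frac12-\frac25-\frac2{25}\Big)(\lambda_0+V)^2\ge0.$$

Lemma 2.2 supplies $\lambda^t$.

After round $T$, replace $x^0$ by $x^*$, and note that $g^t\cdot(x^t-x^*)=M_{t0}$ for $t\ge1$. Since $a_i^4\le25^Kb_i^2$, inequalities (2.2) and (2.4) give

$$(g^r-g^s)\cdot(x^r-x^s)\ge\Lambda^{-1}\|g^r-g^s\|_2^2\qquad(0\le r,s\le T). \tag{2.6}$$

Any finite set of pairs satisfying (2.6) can be extended to a further point $x$, with a value $\bar g$ in the convex hull of its values. Indeed, the functions

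$$(\bar g-g^s)\cdot(x-x^s)-\Lambda^{-1}\|\bar g-g^s\|_2^2$$

have $\lambda$-average equal to half the $\lambda_r\lambda_s$-average of the slacks in (2.6), so Lemma 2.2 applies. Extend in this way along a dense sequence. By (2.6) the result is monotone and $\Lambda$-Lipschitz, and it extends to the whole space by continuity. □

It remains to choose the $\xi^t$ so that the answers stay in a cube and each has a large coordinate. We use extreme points of polytopes, as in Beck and Fiala [2], and record the bias in a probability measure on the coordinates, built as a Riesz product.

**2.4 Lemma** Suppose that

$$0<\eta\le1/4,\qquad\eta K\le1,\qquad d\ge48T^2\exp(\eta^2T). \tag{2.7}$$

There is a $Td$-admissible rule in $R^{2d}$, with $\|x^*\|_1\le d$, such that:

(a) $\eta K/110\le\|g^t\|_\infty\le5/8$ for $t=1,\dots,T$;

(b) every convex combination of $g^1,\dots,g^T$ has maximum norm at least $\eta/110$.

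**Proof** Split $R^{2d}$ into two blocks of length $d$. We take

$$\xi^t=\big(a_t\sigma^t/8,\ \lambda_0^tu^t/2\big),$$

where $\sigma^t\in[-1,1]^d$ is constructed below and vanishes unless round $t$ is live. The unit vector $u^t$ is orthogonal to $u^1,\dots,u^{t-1}$ and to the second blocks of $x^1,\dots,x^t$. It exists because $d\ge2T$. By (2.1) and the definition of a live round,

$$\|\xi^t\|_2^2\le Td\,a_t^4/8+a_t^4/4\le Td\,a_t^4.$$

By Lemma 2.1(a), the second block of $g^t$ is half of a convex combination of the $u^i$. Its entries are therefore at most $1/2$ in magnitude. Moreover, $x^*=(0,-2\sum_iu^i)$ satisfies $g^t\cdot x^*=-1$ and $\|x^*\|_1\le2\sqrt{dT}\le d$.

*Construction of $\sigma^t$.* Products and quotients of vectors in $R^d$ are taken componentwise. Let $\mu^0=e/d$ and $y^0=e$, and set

$$\mu^t=\mu^{t-1}(e-\eta a_t\sigma^t),\qquad y^t=\sigma^t/(e-\eta a_t\sigma^t).$$

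In a live round, let $U$ be the set of coordinates at which the first block of $\bar g$ has magnitude at most $1/2$. Consider the polytope of vectors in $[-1,1]^d$ that vanish outside $U$ and are orthogonal to

- the first blocks of $x^1,\dots,x^t$;
- the vector $(\mu^{t-1})^2$;
- the vectors $\mu^{t-1}y^iy^j$, for $0\le i\le j<t$.

It contains $0$. Let $\sigma^t$ be an extreme point. There are at most $3T^2$ orthogonality conditions, so all but at most $3T^2$ entries of $\sigma^t$ in $U$ equal $\pm1$.

This rule is admissible. On $U$, the first block of $g^t$ is bounded by $1/2+1/8$. Outside $U$, and in rounds that are not live, it is an average of earlier blocks. Induction gives the upper bound in (a).

*Moments.* Each $\mu^t$ is a probability vector, by the condition with $i=j=0$. Write $E_t$ for expectation under $\mu^t$. The orthogonality conditions give

$$E_t[y^iy^j]=E_{t-1}[y^iy^j]\quad(i,j<t),\qquad E_t[y^ty^i]=E_{t-1}[\sigma^ty^i]=0\quad(i<t). \tag{2.8}$$

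Thus $y^0,\dots,y^t$ are orthogonal under $\mu^t$. The conditions also give $\|\mu^t\|_2^2\le(1+\eta^2)\|\mu^{t-1}\|_2^2$. By (2.7) and Cauchy–Schwarz, any $3T^2$ coordinates have $\mu^t$-measure at most $1/4$.

We have $\sigma^i=y^i-\eta a_i\sigma^iy^i$ and, componentwise,

$$|y^i|\le\tfrac43,\qquad\tfrac34(y^i)^2\le\sigma^iy^i\le\tfrac43. \tag{2.9}$$

For any coefficient vector $\pi$, the first block of $\sum\pi_i\xi^i$ is therefore

$$(Y-\eta Z)/8,\qquad Y=\sum_i\pi_ia_iy^i,\qquad Z=\sum_i\pi_ia_i^2\sigma^iy^i.$$

Take $\pi=\bar\pi$ in a live round $t$. Lemma 2.1(a) and convexity give $\sum a_i^2\bar\pi_i^2\le1$ and $\sum a_i^2\bar\pi_i\le K$. Hence $E_{t-1}Y^2\le16/9$ and $0\le\eta Z\le4/3$. Outside $U$ we must have $|Y|>8/3$, so Chebyshev's inequality gives $\mu^{t-1}(U)\ge3/4$. Consequently $|\sigma^t|=1$ on a set of $\mu^{t-1}$-measure at least $1/2$. By (2.8),

$$E_T(y^t)^2=E_{t-1}\big[(\sigma^t)^2/(e-\eta a_t\sigma^t)\big]\ge2/5. \tag{2.10}$$

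*Size of the answers.* Now take $\pi=\pi^t$ for any $t\ge1$. From (2.8)–(2.10),

$$E_TY=0,\qquad E_TY^2\ge\tfrac25S_t^\circ,\qquad E_TZ\ge\tfrac3{10}q_t^\circ,\qquad0\le Z\le\tfrac43q_t^\circ.$$

If $q_t^\circ\ge K/4$, then $|E_T(Y-\eta Z)|\ge3\eta K/40$. Otherwise Lemma 2.1(c) gives

$$\big(E_T(Y-\eta Z)^2\big)^{1/2}\ge\sqrt{1/5}-1/3>3/40\ge3\eta K/40.$$

In both cases $\|g^t\|_\infty\ge3\eta K/320$, which proves (a).

Finally, by Lemma 2.1(b), the first block of every $g^t$ has $\mu^T$-mean at most $-21\eta/640$. The same holds for their convex combinations, which proves (b). □

**Proof of Theorem 1.1** Under (1.3) we have $\delta^{-1}\le L$, so Theorem 1.2 gives both upper bounds.

For the lower bounds, let $1\le K\le\log L$ and set

$$Q=\delta^{-1}\log L,\qquad d=\lfloor k/4\rfloor,\qquad\eta=200\delta/K,\qquad T=\Big\lfloor\frac{\log d}{2\eta^2}\Big\rfloor. \tag{2.11}$$

Then

$$T=\Theta(K^2\delta^{-2}\log k),\qquad T\le Q^3/80000. \tag{2.12}$$

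Since $k\ge Q^{12}$, we have $48T^2\le\sqrt d$. Also $\exp(\eta^2T)\le\sqrt d$ and $\eta\le\eta K\le1/5$. Thus (2.7) holds, and

$$T^2d^2\le k^3\le\sqrt L. \tag{2.13}$$

Write $z=(z',z'',z''')$ with $z',z''\in R^{2d}$, and put $x(z)=d(z'-z'')$. When the method asks for $F(z^t)$, play round $t$ with $x^t=x(z^t)$, using Lemmas 2.3 and 2.4, and answer $\delta e+(g^t,-g^t,0)$. The $T$ answers are values of

$$F(z)=\delta e+\big(g(x(z)),\,-g(x(z)),\,0\big). \tag{2.14}$$

This map is monotone on $R^k$ and bounded by $\delta+5/8<1$. Let $x^*_+,x^*_-$ be the positive and negative parts of $x^*$. The point $z^*=(x^*_+,x^*_-,0)/d$ satisfies $\|z^*\|_1\le1$ and $F(z^*)=\delta e$. The Lipschitz constant of $F$ is at most $d\Lambda=T^2d^2\,25^K$. By (2.13), $F\in\mathcal M(k,\delta,L)$ whenever $K\le(\log L)/7$. Since the method is deterministic, it evaluates this $F$ at exactly the points $z^1,\dots,z^T$.

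Take $K=\lfloor(\log L)/7\rfloor$. Lemma 2.4(a) gives $\|g^t\|_\infty>\delta$, so every $F(z^t)$ has a negative component. With (2.12) this proves (b).

Take instead $K=1$. By Lemma 2.4(b), every convex combination of the $F(z^t)$ has a negative component. This proves (a). □

## 3. Lower Bounds for Convex Programs

We turn to the differentiable convex program

$$\min f(z)\quad\text{s.t. }z\ge0. \tag{3.1}$$

This is the program of [9, Section 2] without functional constraints. Its optimality conditions are (1.1) with $F=\nabla f$. The bounds of [9, Theorem 2.2] require a primal-dual feasible point, which here means $z\ge0$ with $\nabla f(z)\ge0$.

Theorem 1.2 applies whenever $\nabla f\in\mathcal M(k,\delta,L)$. The lower bounds need another argument, since the map (2.14) need not be a gradient and a method may now also use values of $f$. Only the choice of the $\lambda^t$ and of $\gamma$ has to change.

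**3.1 Lemma** Let $\gamma=1/(8T)$, and fix an $A$-admissible rule. The $\lambda^t$, together with numbers $f^t$, can be chosen in their rounds so that some differentiable convex function $\varphi$ on the whole space satisfies

$$\varphi(x^t)=f^t,\quad\nabla\varphi(x^t)=g^t\quad(1\le t\le T),\qquad\nabla\varphi(x^*)=0.$$

Its gradient takes values in $\operatorname{conv}\{g^0,\dots,g^T\}$ and has Euclidean Lipschitz constant at most $\Lambda=TA(8T)^K$.

**Proof** Let $D$ be as in (2.3), and put $\tau_t=2-t/T$, $x^0=0$ and $f^0=3/2$. For $r\ge1$ let $\ell_r(x)=f^r+g^r\cdot(x-x^r)$. Let $\ell_0$ be a constant function, initially $1$, which is lowered to $\tau_t/2$ at the start of round $t$. After round $t$ we maintain

$$f^s-\ell_r(x^s)\ge\tau_tD(\pi^r,\pi^s)\qquad(0\le r,s\le t). \tag{3.2}$$

This holds for $t=0$. In round $t$ define, for $r<t$,

$$\zeta_r(\lambda)=\ell_r(x^t)+\tau_t\big(D(\bar\pi,\pi^r)+b_t\big).$$

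Lemma 2.2, applied to the functions $\lambda\cdot\zeta-\zeta_r$, gives a $\lambda$ with $\zeta_r\le\lambda\cdot\zeta$ for all $r$. Choose this $\lambda$ and set

$$f^t=\lambda\cdot\zeta=\sum_r\lambda_r\ell_r(x^t)+\tau_t(V+b_t).$$

Then (3.2) holds for $s=t$.

For $s<t$, the orthogonality of $\xi^t$ gives

$$\ell_t(x^s)=\sum_r\lambda_r\ell_r(x^s)+\tau_t(V+b_t).$$

We use (3.2) from the preceding round, the lowering of $\ell_0$ by $1/(2T)$, and the identity $\sum_r\lambda_rD(\pi^r,\pi^s)=D(\bar\pi,\pi^s)+V$. They yield

$$\begin{aligned}
f^s-\ell_t(x^s)&\ge\tau_{t-1}\big(D(\bar\pi,\pi^s)+V\big)+\frac{\lambda_0}{2T}-\tau_t(V+b_t)\\
&\ge\tau_tD(\bar\pi,\pi^s)+\frac{\lambda_0+V}{2T}-\tau_tb_t\\
&\ge\tau_t\big(D(\bar\pi,\pi^s)+b_t\big).
\end{aligned}$$

The last step holds because $(\lambda_0+V)/(2T)\ge4b_t$ by (2.1). The older inequalities in (3.2) persist, so the induction is complete.

At the end $\tau_T=1$ and $\ell_0=1/2$. Replace $(x^0,f^0)$ by $(x^*,1/2)$. This preserves (3.2), since $\ell_r(x^*)=\ell_r(0)-1$ for $r\ge1$. From (2.2) and $a_i^4\le a_i^2\le(8T)^Kb_i$ we obtain

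$$f^s-\ell_r(x^s)\ge\|g^r-g^s\|_2^2/(2\Lambda)\qquad(0\le r,s\le T). \tag{3.3}$$

These are the smooth convex interpolation conditions of [13]. To control the range of the gradient, we take

$$\varphi(x)=\max_\lambda\sum_{r=0}^T\lambda_r\Big(\ell_r(x)+\frac{\|g^r-\bar g\|_2^2}{2\Lambda}\Big),\qquad\bar g=\sum_r\lambda_rg^r,$$

where $\lambda$ ranges over probability vectors. The maximand is $\bar g\cdot x-\|\bar g\|_2^2/(2\Lambda)$ plus a linear function of $\lambda$ independent of $x$. Hence $\varphi$ is the conjugate of a closed $\Lambda^{-1}$-strongly convex function with domain $\operatorname{conv}\{g^r\}$. Its gradient is therefore $\Lambda$-Lipschitz and lies in that domain.

By (3.3), the maximand at $x^s$ is at most $f^s$. Since $\varphi\ge\ell_s$ and $\ell_s(x^s)=f^s$, it follows that $\varphi(x^s)=f^s$ and $\nabla\varphi(x^s)=g^s$. □

**3.2 Theorem** (Cost of the qualifications for convex programs) Assume (1.3). Consider deterministic methods that evaluate $f$ and $\nabla f$, for convex $f$ with $\nabla f\in\mathcal M(k,\delta,L)$. In the worst case:

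(a) verifying the distributed qualification takes $\Theta(\delta^{-2}\log k)$ evaluations;

(b) finding a primal-dual feasible point of (3.1) takes $O(\delta^{-2}\log k\,\log^2L)$ evaluations, and requires

$$\Omega\left(\delta^{-2}\log k\,\frac{\log^2L}{\log^2(\delta^{-1}\log L)}\right).$$

**Proof** The upper bounds follow from Theorem 1.2. For the lower bounds, repeat the proof of Theorem 1.1 with the parameters (2.11), using Lemma 3.1 in place of Lemma 2.3. Report the function value $\delta\,e\cdot z^t+f^t/d$ in round $t$. All answers agree with

$$f(z)=\delta\,e\cdot z+\varphi(x(z))/d,$$

whose gradient is (2.14) with $g=\nabla\varphi$.

By (2.12) and (2.13), the Lipschitz constant of $\nabla f$ is at most $T^2d^2(8T)^K\le\sqrt L\,Q^{3K}$. Hence $\nabla f\in\mathcal M(k,\delta,L)$ whenever $K\le\log L/(6\log Q)$. This last number is at least $12$ by (1.3). Take $K=1$ for (a), and $K=\lfloor\log L/(6\log Q)\rfloor$ for (b). □

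The same lemmas give the Euclidean result announced in Section 1.

**3.3 Theorem** (Small residuals and small gradients) Let $0<\varepsilon\le1/10$, $L\ge\varepsilon^{-20}$ and $k\ge\varepsilon^{-2}\log^2L$. Consider monotone maps $g:R^k\to R^k$ that, in the Euclidean norm, are bounded by $1$, are $L$-Lipschitz, and have a zero in the unit ball.

(a) The deterministic cost of finding $x$ with $\|g(x)\|_2\le\varepsilon$ is $\Theta(\varepsilon^{-2}\log^2L)$ evaluations.

(b) If $g$ is the gradient of a convex function whose values are also available, the deterministic cost is still $\Omega\big(\varepsilon^{-2}\log^2L/\log^2(\varepsilon^{-1}\log L)\big)$.

**Proof** For the upper bound, follow the proof of Theorem 1.2 without the sign constraints. Take $H=g$ and $\delta=\varepsilon$, replace the box by the unit ball, and use

$$P(r)=(\|r\|_2^2+\varepsilon^2/16)^{1/2},\qquad B=4/\varepsilon.$$

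The triple $(0,0,2)$ is valid, $P\ge0$, $P(0)=\varepsilon/4$, and (1.5) and (1.6) hold. After $O(\varepsilon^{-2}\log^2L)$ evaluations we reach a valid triple with $\|r\|_2\le\varepsilon/2$ and $\Delta\le\varepsilon^2/(64L)$. Apply (1.4) at $c+\sqrt{\Delta/L}\,u$ for all unit vectors $u$. This gives $\|g(c)-r\|_2\le\varepsilon/4$, so $\|g(c)\|_2\le\varepsilon$.

For the lower bounds, let $1\le K\le(\log L)/7$ and $T=\lfloor K^2/(100\varepsilon^2)\rfloor$, so that $k\ge3T$. In round $t$ choose orthonormal vectors $u^t,\tilde u^t$, orthogonal to their predecessors and to $x^1,\dots,x^t$. Set

$$\xi^t=\tfrac12\big(\lambda_0^tu^t+\mathbf 1_{t\text{ live}}\,a_t\tilde u^t\big),\qquad x^*=-2\sum_tu^t.$$

This rule is $3T$-admissible, and $S_t^\circ/4\le\|g^t\|_2^2\le1/2$. Cauchy–Schwarz gives $q_t^\circ\le\sqrt{TS_t^\circ}$. By Lemma 2.1(c),

$$\|g^t\|_2\ge\min\Big\{\frac1{\sqrt8},\ \frac K{8\sqrt T}\Big\}>\varepsilon.$$

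Use Lemma 2.3 for (a) and Lemma 3.1 for (b). Take $x^t$ to be $2\sqrt T$ times the method's $t$th point, so that in the method's variables the zero lies in the unit ball. The resulting Lipschitz constants are at most $6T^{5/2}25^K$ and $6T^{5/2}(8T)^K$, respectively. From $\varepsilon^{-1}\le L^{1/20}$ and $\log L\le20L^{1/20}$ we get $6T^{5/2}\le\sqrt L$.

For (a), take $K=\lfloor(\log L)/7\rfloor$, so that $25^K\le\sqrt L$. For (b), put $Q=\varepsilon^{-1}\log L$ and take $K=\lfloor\log L/(4\log Q)\rfloor$. This lies between $1$ and $(\log L)/7$, because $460\le Q\le L^{1/4}$. Since $8T\le Q^2$, we have $(8T)^K\le\sqrt L$. □

Two questions remain open. Our hard maps depend on the entire sequence of evaluation points, so the lower bounds do not cover randomized methods. For convex programs, we do not know whether the squared logarithms in the denominators of Theorems 3.2(b) and 3.3(b) can be removed.
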